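# Exact minimax adaptation to an unknown continuous error spectrum over star-shaped regression classes

Claude

*Autonomous unpublished manuscript*

In fixed design regression with stationary Gaussian errors, the best amount of smoothing depends on the error spectrum, which is rarely known. Take any star-shaped class of regression functions whose minimax mean average square error tends to zero more slowly than $1/n$. We show that a single estimator attains, for every continuous and positive spectral density, the asymptotic minimax risk of the problem in which that density is known, including the exact constant. This can fail if the spectral density has one point of discontinuity, or if the minimax error does not tend to zero. Over compact sets of spectra, an oracle inequality for arbitrary estimators, judged under slightly inflated errors, gives simultaneous adaptation to countably many classes. For classes well approximated by step functions, the Gaussian risk is also attained under short-memory linear process errors with four moments. The proofs establish existence and do not give a practical algorithm.

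*AMS subject classifications.* Primary 62G08; secondary 62C20, 62M10.

*Key words and phrases.* Adaptive estimation, dependent errors, exact minimax constant, nonparametric regression, oracle inequality.

## 1. Introduction

A regression smoother has to decide how much of the variation in the data is noise. When the errors are correlated, ordinary cross-validation makes this decision badly; see Altman (1990) and Hart (1991). Chu and Marron (1991) compared two repairs for a second order kernel estimator with ARMA errors. The bias of the leave-$(2l+1)$-out bandwidth vanishes as $l$ grows. Partitioned cross-validation tunes the estimator for uncorrelated errors, and so remains biased. Their Remark 3.5 points out that the alternative, a parametric model for the spectrum, is exposed to misspecification.

Behind this comparison lies a more basic question. How much accuracy is lost because the dependence is unknown? Existing answers concern particular estimators or function classes. Kernel bandwidths are treated by Hall, Lahiri and Polzehl (1995) and De Brabanter et al. (2011), wavelet thresholds by Johnstone and Silverman (1997), splines by Krivobokova et al. (2018), and linear models by Caron, Dedecker and Michel (2021). Konev and Pergamenshchikov (2012) obtain an exact constant on Sobolev ellipsoids, for a risk maximized over a family of noise laws. For general classes, the testing methods of Birgé (2006) and Prasadan and Neykov (2024) give minimax rates, but not constants.

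This paper answers the question for all star-shaped classes, and so for all convex ones, whose minimax mean average square error tends to zero more slowly than $1/n$. If the errors are Gaussian with a continuous positive spectral density, then to first order nothing is lost. The spectrum needs no model and no known modulus of continuity. The minimax constant need not be known, and the minimax estimator need not be linear or continuous. This is adaptation in the sense of Bickel (1982), with both the parameter of interest and the nuisance parameter infinite dimensional. We know of no earlier result of this kind for general classes.

Estimating the spectrum and plugging it in does not settle the matter. The Kullback–Leibler divergence between the error laws with spectra $f$ and $g$ is of order $n\int(f-g)^2$, and no estimate of a general spectrum makes this small. So an estimator which is minimax under the estimated spectrum carries no guarantee under the true one. Nor can the data be split into independent parts when the covariance is arbitrary and unknown [Dharamshi et al. (2024)]. Our main step is to show that any estimator can be replaced by one which tolerates every small change of the covariance *in operator norm*. The price is a factor $1+\eta$ in the noise variance and in the risk, whatever the dimension.

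The proof of this step borrows several ideas. Differentiating a log partition function along the noise level comes from Guo, Shamai and Verdú (2005) and Verdú (2010). The inequality in (5.6) is familiar from mismatched decoding [Merhav et al. (1994)]. Averaging posterior means resembles the progressive mixtures of Yang (2000). Decoupling by added Gaussian noise is used, for a known variance, by Oliveira, Lei and Tibshirani (2021). The last stage of our estimator is in the spirit of Lepski (1990).

Section 2 gives the model, Section 3 the results and Section 4 some examples. The proofs are in Section 5.

## 2. Regression model and minimax risk

The observations are
$$Y_j=m(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j=1,\dots,n. \tag{2.1}$$
We identify $m$ with the vector of its values at the design points. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ means the operator norm of a matrix or the supremum norm of a function, and $\preceq$ is the usual order on symmetric matrices.

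For a bounded even function $f$ on $[-\pi,\pi]$, put $\gamma(k)=(2\pi)^{-1}\int f(\lambda)e^{ik\lambda}d\lambda$, and let $T_n(f)$ be the $n\times n$ matrix with entries $\gamma(i-j)$. Stationary errors with spectral density $f$ have covariance matrix $T_n(f)$, and $f\equiv\sigma^2$ is white noise with variance $\sigma^2$. If $f\le g$, then $T_n(f)\preceq T_n(g)$. Let $\mathcal C$ be the set of continuous, even, strictly positive functions on $[-\pi,\pi]$, with the supremum norm.

An estimator is a measurable function of $Y$ and, possibly, of auxiliary random numbers. Its risk is
$$R(\delta;m,\Sigma)=E|\delta(m+\varepsilon)-m|^2,\qquad \varepsilon\sim N(0,\Sigma).$$
We write $R(\delta;m,f)$ when $\Sigma=T_n(f)$. Thus $n^{-1}R$ is the mean average square error. For a class $\Theta_n\subset\mathbb R^n$, the minimax risk *with $f$ known* is
$$\rho_n(f)=\inf_\delta\sup_{m\in\Theta_n}R(\delta;m,f).$$
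We abbreviate $\rho_n(1)$ to $\rho_n$.

The class is star-shaped if, after a translation, $t\Theta_n\subset\Theta_n$ for $0\le t\le1$. We always suppose that this translation has been made. For such a class,
$$g\le tf,\ \ t\ge1\quad\Longrightarrow\quad\rho_n(g)\le t\rho_n(f). \tag{2.2}$$
To see this, add independent noise with spectrum $tf-g$, divide by $\sqrt t$, apply an estimator designed for $f$, and multiply by $\sqrt t$.

## 3. Results

The main theorem uses two assumptions.

**(A.1)** Each $\Theta_n$ is nonempty and star-shaped.

**(A.2)** $\rho_n\to\infty$ and $\rho_n/n\to0$.

**THEOREM 1.** *Under (A.1) and (A.2), there are estimators $\tilde m_n$, not depending on $f$, such that for every $f\in\mathcal C$,*
$$\frac{\sup_{m\in\Theta_n}R(\tilde m_n;m,f)}{\rho_n(f)}\to1. \tag{3.1}$$
*The convergence is uniform on compact subsets of $\mathcal C$.*

*Given a sequence $\beta_n=o(\rho_n)$, the estimators can also be chosen so that the upper limit of the ratio is at most $1$ when the data are $m+\varepsilon+\Delta$. Here $\varepsilon\sim N(0,T_n(f))$, and $\Delta$ is any random vector, possibly depending on $m$ and $\varepsilon$, with $E|\Delta|^2=O(\beta_n)$ uniformly in $m$.*

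The next result has no function class. For each $g\in\mathcal C$, let $\delta_{1,g},\delta_{2,g},\dots$ be arbitrary estimators, which may use $g$. Let $w_j>0$ be weights with $\sum w_j\le1$.

**THEOREM 2.** *Let $\mathcal F\subset\mathcal C$ be compact and let $0<\eta\le1$. There are constants $c>0$ and $C<\infty$, depending only on $\mathcal F$ and $\eta$, with the following property. Put*
$$r^*(m,f)=\sup_{g\in\mathcal C:\ f\le g\le(1+\eta)f}\ \inf_j\big\{R(\delta_{j,g};m,g)+C\log(1/w_j)\big\}.$$
*For every $n$ there is an estimator $\tilde m$ such that*
$$R(\tilde m;m,f)\le(1+\eta)\,r^*(m,f)+C \tag{3.2}$$
*for all $f\in\mathcal F$ and all $m\in\mathbb R^n$ with $r^*(m,f)\le cn$.*

For non-Gaussian errors we need two further assumptions. The first covers the causal ARMA errors of Chu and Marron (1991).

**(A.3)** $\varepsilon_j=\sum_{i\ge0}\psi_ie_{j-i}$, where the $e_j$ are iid with mean $0$, variance $1$ and finite fourth moment. Also $\sum i|\psi_i|<\infty$ and $\sigma^2=(\sum\psi_i)^2>0$.

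**(A.4)** The design can be divided into consecutive blocks, of lengths between $b_n$ and $2b_n$, so that
$$n/b_n^2=o(\rho_n),\qquad \rho_n=o(n/b_n),\qquad \sup_{m\in\Theta_n}|m-\Pi m|^2=o(\rho_n).$$
Here $\Pi$ replaces each coordinate by the mean of its block.

**THEOREM 3.** *Under (A.1), (A.2) and (A.4), there are estimators $\tilde m_n$, not depending on the error law, such that for all errors satisfying (A.3),*
$$\limsup_{n\to\infty}\ \sup_{m\in\Theta_n}E|\tilde m_n-m|^2\big/\rho_n(\sigma^2)\le1 .$$

Neither the continuity of $f$ nor the condition $\rho_n=o(n)$ can be dropped from Theorem 1.

**THEOREM 4.** *There are convex classes satisfying (A.2) with the following property. For any estimators $\tilde m_n$, there is a spectral density $1\le f\le101$, continuous except at $0$, for which the ratio in (3.1) has upper limit at least $1.4$. For the classes $\{m:|m|^2\le101n\}$, the same conclusion holds with $f\equiv1$ or $f\equiv101$.*

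**REMARK 3.1.** By (2.2), assumption (A.2) does not depend on which $f\in\mathcal C$ is used to state it. It says that uniformly consistent estimation is possible, but not at the parametric rate. Theorem 1 does not require summable autocovariances.

**REMARK 3.2.** Theorem 2 gives adaptation to the class and the spectrum together. Let $\Theta_{n,j}$ satisfy (A.1) and (A.2) for each $j\ge1$, with minimax risks $\rho_{n,j}$. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be compact subsets of $\mathcal C$. Take $w_j=2^{-j}$, and let $\delta_{j,g}$ come within $1$ of $\rho_{n,j}(g)$. By (2.2), $r^*\le(1+\eta)\rho_{n,j}(f)+1+Cj$ on $\Theta_{n,j}$. Apply Theorem 2 with $\mathcal F_s$ and $\eta=1/s$, and let $s$ grow slowly enough with $n$. The resulting estimator satisfies (3.1) for every $j$ and every $f\in\bigcup\mathcal F_s$. The union can be taken to contain all positive Hölder continuous spectra, and so all causal invertible ARMA spectra.

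**REMARK 3.3.** Theorem 3 is an upper bound. It is exact for Gaussian white noise, but a particular non-Gaussian law may allow a smaller risk.

**REMARK 3.4.** The estimators come from a minimax theorem and a compactness argument. We make no claim about their computation or their behavior in small samples. Long memory and spectra with zeros are outside Theorems 1 and 2.

## 4. Examples

A bounded Hölder ball of order $\beta>0$ is convex and has $\rho_n\asymp n^{1/(2\beta+1)}$. The monotone functions with values in $[0,1]$ form a convex class with $\rho_n\asymp n^{1/3}$. Theorem 1 applies to both. No formula such as that of Pinsker (1980) for ellipsoids is needed.

The vectors with at most $k_n$ nonzero coordinates form a star-shaped class, and so do the step functions with at most $k_n$ jumps. Both satisfy (A.2) when $k_n\to\infty$ and $k_n=o(n)$. These functions are not confined to low frequencies, so the problem is not just one of estimating the long-run variance $f(0)$.

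Assumption (A.4) holds for Hölder balls of order $\beta\le1$, with $b_n\asymp n^{s}$ and $\beta/(2\beta+1)<s<2\beta/(2\beta+1)$. It also holds, with $b_n\asymp n^{1/2}$, for every class of functions with a common Lipschitz constant and $\rho_n\to\infty$.

Finally, take up to $n$ linear smoothers $\delta_j$ with $w_j=1/n$, for instance the kernel estimators of Chu and Marron (1991) on a grid of bandwidths. For linear estimators, $g\le(1+\eta)f$ implies $R(\delta_j;m,g)\le(1+\eta)R(\delta_j;m,f)$. So (3.2) gives
$$R(\tilde m;m,f)\le(1+\eta)^2\min_jR(\delta_j;m,f)+O(\log n)$$
whenever the minimum is $o(n)$, with no smoothness condition on $m$. The estimator $\tilde m$ is not itself a member of the family.

## 5. Proofs

Throughout, $W$ and $W'$ are standard normal vectors, independent of each other and of everything else. KL denotes Kullback–Leibler divergence. We use the transportation inequality of Talagrand (1996): if $\mathrm{KL}(\nu\,\|\,N(0,\Sigma))=D$, then $\xi\sim\nu$ and $\xi_0\sim N(0,\Sigma)$ can be coupled so that
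$$|E\xi|^2\le E|\xi-\xi_0|^2\le2\|\Sigma\|D. \tag{5.1}$$

Theorems 1 to 3 rest on the following result. Its constants do not depend on the dimension.

**PROPOSITION 1.** *Let $0<a\le A$ and $0<\eta\le1$. There are $\zeta>0$ and $C<\infty$, depending only on $a$, $A$ and $\eta$, with the following property. Let $aI\preceq G\preceq AI$, let $\delta_1,\delta_2,\dots$ be any estimators, and put*
$$r(m)=\inf_j\big\{R(\delta_j;m,(1+\eta)G)+C\log(1/w_j)\big\}.$$
*Then there is a nonrandomized estimator $\delta$ such that*
$$E\big(|\delta(m+\varepsilon+\Delta)-m|^2-(1+\eta)r(m)\big)_+\le C(1+E|\Delta|^2) \tag{5.2}$$
*whenever $r(m)<\infty$, $\varepsilon\sim N(0,\Sigma)$, $\|\Sigma-G\|\le\zeta$, and $\Delta$ is any random vector.*

**PROOF.** Constants $C_0,C_1,\dots$ depend only on $a,A,\eta$, and $C$ is chosen last. By Jensen's inequality we may take the $\delta_j$ to be nonrandomized.

Call $(m,\Sigma,\nu)$ a *state* if $r(m)<\infty$, $\|\Sigma-G\|\le2\zeta$ and $D=\mathrm{KL}(\nu\,\|\,N(0,\Sigma))<\infty$. Steps 1 to 5 produce an estimator $\delta_0$ such that, at every state,
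$$E|\delta_0(m+\xi)-m|^2\le(1+\eta)r(m)+C_0D,\qquad\xi\sim\nu. \tag{5.3}$$

*Step 1. Constants.* Put
$$P=\{(1+\eta)G\}^{-1},\qquad B_t=P+tI,\qquad\tau=\frac{\eta a}{8A^2},\qquad\tau'=(1+\eta/4)\tau .$$
For $0\le t\le\tau$, the eigenvalues of $B_t$ lie between $p_0=1/(2A)$ and $p_1=1/a+\tau$, and
$$B_t^{-1}\succeq P^{-1}-tP^{-2}\succeq G+(\eta a/2)I.$$
Choose $\omega\in(0,\eta a/4]$ so small that $\kappa=\omega p_0^2/2$ satisfies $\kappa\le\eta\tau/8$ and
$$x-2\omega x^2\ge\frac{(x+\kappa)^2}{x+\tau'-\tau}\qquad\text{for }p_0\le x\le p_1. \tag{5.4}$$
This is possible because the inequality is strict at $\omega=0$. Set
$$\zeta=\frac{\omega p_0}{4p_1},\qquad\Lambda=G+\omega I,\qquad Q_t=B_t^{-1}-\Lambda\succeq(\eta a/4)I.$$
At any state, $\Sigma$ is positive definite with $\|\Sigma\|\le2A$. The matrix $H=\Lambda-\Sigma$ is within $2\zeta$ of $\omega I$, so
$$(\omega/2)I\preceq H\preceq2\omega I,\qquad HB_t+B_tH\succeq(2\omega p_0-4\zeta p_1)I\succeq0. \tag{5.5}$$

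*Step 2. Information inequalities.* Fix a prior $\pi$ on finitely many states, and let $\mu$ be the law of $m$ under $\pi$. Define
$$F_m(z,B)=\log\int\exp\big\{\langle z,\theta-m\rangle-\tfrac12(\theta-m)^TB(\theta-m)\big\}\,\mu(d\theta).$$
Let $u$ and $\Gamma$ be the mean and covariance matrix of $\theta-m$ under the probability measure proportional to the integrand times $\mu$. They are bounded, and
$$\nabla_zF_m=u,\qquad\nabla_z^2F_m=\Gamma,\qquad\partial_tF_m(z,B+tI)=-\tfrac12(\operatorname{tr}\Gamma+|u|^2).$$
Put $\Phi_m(M,B)=EF_m(Z,B)$ with $Z\sim N(0,M)$. Since $F_m$ is convex in $z$, $\Phi_m$ is increasing in $M$ for the order $\preceq$.

Let $\mathcal I(S)$ be the mutual information between $m\sim\mu$ and $Y'=m+N(0,S^{-1})$. For positive definite $B$ and $S$,
$$\int\Phi_m(B,B)\,\mu(dm)=-\mathcal I(B),\qquad\int\Phi_m(BS^{-1}B,B)\,\mu(dm)\ge-\mathcal I(S). \tag{5.6}$$
To prove this, take $z=B(Y'-m)$. The exponent in $F_m$ becomes
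$$\tfrac12(Y'-m)^TB(Y'-m)-\tfrac12(Y'-\theta)^TB(Y'-\theta).$$
If $S=B$, then $F_m$ is the log ratio of the marginal density of $Y'$ to its conditional density given $m$. This gives the equality. In general, let $\mu'$ be the posterior given $Y'$. By Jensen's inequality, $F_m$ is at least the $\mu'$-mean of the exponent minus $\mathrm{KL}(\mu'\|\mu)$. The first term has expectation $0$, because $(\theta,Y')$ with $\theta\sim\mu'$ has the same law as $(m,Y')$. The second has expectation $\mathcal I(S)$.

Next, for any index $J=J(m)$,
$$\mathcal I(B_{\tau'})-\mathcal I(P)\le E_\pi\log(1/w_J)+\tfrac12\tau'E_\pi R(\delta_J;m,P^{-1}). \tag{5.7}$$
Indeed, let $Y_0=m+N(0,P^{-1})$ and $Y_1=m+N(0,I/\tau')$, with independent errors. The pair has a sufficient statistic distributed as $m+N(0,B_{\tau'}^{-1})$. So the left side of (5.7) is the conditional information $I(m;Y_1\mid Y_0)$. This is at most the entropy of $J$ plus $I(m;Y_1\mid Y_0,J)$. The entropy is at most $E_\pi\log(1/w_J)$. The remaining term is at most the mean divergence of $N(m,I/\tau')$ from $N(\delta_J(Y_0),I/\tau')$, which is the last term of (5.7).

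*Step 3. A differential inequality.* Fix a state. Let $\xi\sim\nu$ and $N_t\sim N(0,Q_t)$ be independent, and define
$$\Psi(t)=EF_m\big(B_t(\xi+N_t),B_t\big),\qquad0\le t\le\tau.$$
At this argument, with $Y=m+\xi$, the vector $m+u$ is the mean of the probability measure proportional to
$$\exp\{-\tfrac12(Y+N_t-\theta)^TB_t(Y+N_t-\theta)\}\,\mu(d\theta).$$
It is therefore a bounded estimator $\hat\theta_t(Y+N_t)$ which does not use the state. Its risk is $L_t=E|u|^2$.

The covariance matrix of $B_tN_t$ is $B_t-B_t\Lambda B_t$, with derivative $I-\Lambda B_t-B_t\Lambda$. Differentiating the Gaussian expectation gives
$$\Psi'(t)=E\langle\xi,u\rangle+\tfrac12E\operatorname{tr}\Gamma-E\operatorname{tr}(\Lambda B_t\Gamma)-\tfrac12\big(E\operatorname{tr}\Gamma+L_t\big).$$
Put $V=\xi-\Sigma Q_t^{-1}N_t$. Gaussian integration by parts in $N_t$ shows that $E\langle\Sigma Q_t^{-1}N_t,u\rangle=E\operatorname{tr}(\Sigma B_t\Gamma)$. Hence
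$$\Psi'(t)=E\langle V,u\rangle-E\operatorname{tr}(HB_t\Gamma)-\tfrac12L_t .$$
The trace is nonnegative, by (5.5) and $\Gamma\succeq0$.

If $\nu$ were $N(0,\Sigma)$, then $V$ would be independent of $\xi+N_t$, and centered normal with covariance $\Sigma+\Sigma Q_t^{-1}\Sigma\preceq C_1I$. The actual joint law of $(\xi+N_t,V)$ has divergence at most $D$ from this product law. The chain rule for KL, and (5.1) applied conditionally, give
$$E|E(V\mid\xi+N_t)|^2\le2C_1D.$$
Since $u$ is a function of $\xi+N_t$, we get $E\langle V,u\rangle\le(2C_1DL_t)^{1/2}\le\eta L_t/16+8C_1D/\eta$. Thus
$$\Psi'(t)\le-\tfrac12(1-\eta/8)L_t+8C_1D/\eta. \tag{5.8}$$

*Step 4. The endpoints.* Couple $\xi$ with $\xi_0$ as in (5.1), independently of $N_t$. We have
$$|\langle B_t(\xi-\xi_0),\theta-m\rangle|\le\tfrac12\kappa|\theta-m|^2+p_1^2|\xi-\xi_0|^2/(2\kappa).$$
The vector $B_t(\xi_0+N_t)$ is normal with covariance $M_t=B_t-B_tHB_t$. Therefore
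$$\Phi_m(M_t,B_{t+\kappa})-C_2D\le\Psi(t)\le\Phi_m(M_t,B_{t-\kappa})+C_2D.$$
By (5.5), $B_\kappa HB_\kappa\succeq\kappa I$, so $M_\kappa\preceq P$. By (5.5) and (5.4),
$$M_\tau\succeq B_\tau-2\omega B_\tau^2\succeq B_{\tau+\kappa}B_{\tau'}^{-1}B_{\tau+\kappa}.$$
The monotonicity of $\Phi_m$ replaces $M_\kappa$ and $M_\tau$ by these bounds, which do not depend on the state. Averaging over $\pi$ and using (5.6),
$$E_\pi\{\Psi(\kappa)-\Psi(\tau)\}\le\mathcal I(B_{\tau'})-\mathcal I(P)+2C_2E_\pi D. \tag{5.9}$$

Now define the bounded estimator
$$\delta_\pi(y)=(\tau-\kappa)^{-1}\int_\kappa^\tau E\hat\theta_t(y+N_t)\,dt.$$
Its risk is at most the average of $L_t$ over $[\kappa,\tau]$. Integrate (5.8) over this interval and apply (5.9) and (5.7). The Bayes risk of $\delta_\pi$ is then at most
$$\frac{1+\eta/4}{(1-\eta/8)^2}\,E_\pi R(\delta_J;m,P^{-1})+C_0E_\pi\{\log(1/w_J)+D\}.$$
The first factor is at most $1+\eta$. Take $C\ge C_0$, and let $J(m)$ nearly attain the infimum defining $r(m)$. The Bayes risk is at most the $\pi$-average of the right side of (5.3), plus an arbitrarily small amount.

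*Step 5. From priors to one estimator.* We may suppose that $r(m_0)<\infty$ for some $m_0$. Work in the Hilbert space of $\mathbb R^n$-valued functions which are square integrable under $N(m_0,G)$. For a state and a number $\iota>0$, consider the set of functions satisfying (5.3) with $\iota$ added to the right side.

This set is convex. It is closed by Fatou's lemma, since $\nu$ is absolutely continuous. So it is weakly closed. For the state $(m_0,G,N(0,G))$ it is also bounded, and so weakly compact.

Any finitely many of these sets intersect. To see this, note that the vectors which dominate the risk vector of some bounded estimator, at the states concerned, form a convex set. If the intersection were empty, this convex set could be separated from the open orthant lying below the vector of bounds. The separating hyperplane would give a prior contradicting Step 4. By compactness all the sets have a common element $\delta_0$, and it satisfies (5.3).

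*Step 6. Proof of (5.2).* Put $\delta(y)=E\delta_0(y+\sqrt\zeta W)$. This is finite, because $\zeta<a$ makes the density of $N(y,\zeta I)$ with respect to $N(m_0,G)$ bounded. Let $\mathcal E$ be the event that the positive part in (5.2) is nonzero. We may suppose that $q=\Pr(\mathcal E)>0$ and $E|\Delta|^2<\infty$.

Given $\mathcal E$, the law of $\varepsilon$ has divergence at most $\log(1/q)$ from $N(0,\Sigma)$. Given $\mathcal E$ and $\varepsilon$, the law of $\Delta+\sqrt\zeta W$ has divergence at most $E(|\Delta|^2\mid\mathcal E,\varepsilon)/(2\zeta)$ from $N(0,\zeta I)$, by convexity of KL. Let $\nu$ be the law of $\varepsilon+\Delta+\sqrt\zeta W$ given $\mathcal E$. The chain rule and data processing give
$$\mathrm{KL}(\nu\,\|\,N(0,\Sigma+\zeta I))\le\log(1/q)+E(|\Delta|^2\mid\mathcal E)/(2\zeta).$$
Apply (5.3) at the state $(m,\Sigma+\zeta I,\nu)$, use Jensen's inequality and multiply by $q$. The left side of (5.2) is at most $C_0\{q\log(1/q)+E|\Delta|^2/(2\zeta)\}$. Since $q\log(1/q)\le1$, the result follows. □

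We record two facts for use below. First, assume (A.1) and let $a\le g\le A$. Apply Proposition 1 with $G=T_n(g)$ and a single estimator which comes within $1$ of $\rho_n((1+\eta)g)$. By (2.2), this gives an estimator $\delta_{g,\eta}$ such that
$$E\big(|\delta_{g,\eta}(m+\varepsilon+\Delta)-m|^2-(1+\eta)^2\rho_n(g)\big)_+\le C(1+E|\Delta|^2) \tag{5.10}$$
for all $m\in\Theta_n$ and $\|\Sigma-T_n(g)\|\le\zeta$.

Second, let $c_j(x)=n^{-1}\sum_{i\le n-j}x_ix_{i+j}$. For Gaussian errors with spectral density $f\le A$,
$$|c_j(x)-c_j(y)|\le\frac{|x-y|(|x|+|y|)}{n},\qquad E\{c_j(\varepsilon)-\gamma(j)\}^2\le A^2\Big(\frac2n+\frac{j^2}{n^2}\Big). \tag{5.11}$$
Write $f_{[k]}(\lambda)=\sum_{|j|<k}(1-|j|/k)\gamma(j)e^{ij\lambda}$ for the Fejér mean of $f$. It converges uniformly to $f$, and does so uniformly over compact subsets of $\mathcal C$.

**PROOF OF THEOREM 1.** Choose integers $k=k_n\to\infty$, $k\ge3$, so slowly that
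$$k^{4k}(1+\beta_n)=o(\rho_n),\qquad k^6\rho_n=o(n).$$
Constants below may depend on $f$, but only through its upper and lower bounds. All estimates are uniform in $m\in\Theta_n$.

*The pilot.* Let $\check m=\sqrt k\,\delta_{1,1}(Y/\sqrt k+W)$, where $\delta_{1,1}$ is given by (5.10) with $g\equiv1$ and $\eta=1$. Its argument has signal $m/\sqrt k\in\Theta_n$ and Gaussian error with covariance $I+T_n(f)/k$. So for large $n$,
$$X_0=(|\check m-m|^2-4k\rho_n)_+\quad\text{satisfies}\quad EX_0\le C(k+\beta_n).$$

*The spectrum.* For $0\le j<k$, round $c_j(Y-\check m)$ to the nearest multiple of $k^{-2}$ in $[-k,k]$. Use these numbers for $\gamma(\pm j)$ in the formula for $f_{[k]}$, and truncate the resulting function to $[1/k,k]$. This defines $\hat g\in\mathcal C$. It takes values in a fixed set $\mathcal G_n$ with at most $k^{4k}$ elements.

Let $\mathcal A$ be the event that
$$X_0\le k\rho_n,\qquad|\Delta|^2\le k\rho_n,\qquad\max_{0\le j<k}|c_j(\varepsilon)-\gamma(j)|\le k^{-2}.$$
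By Markov's inequality and (5.11),
$$k\rho_n\Pr(\mathcal A^c)\le C(k+\beta_n)+Ck^6\rho_n/n=o(\rho_n). \tag{5.12}$$
On $\mathcal A$ we have $|Y-\check m-\varepsilon|\le4(k\rho_n)^{1/2}$ and $|\varepsilon|^2\le Cn$. For large $n$, each rounded coefficient is therefore within $3k^{-2}$ of $\gamma(j)$, and
$$\|\hat g-f\|\le\alpha_n:=3/k+\|f_{[k]}-f\|\to0.$$
By (2.2), $\rho_n(\hat g)\le(1+o(1))\rho_n(f)$ on $\mathcal A$.

*The estimator.* The rate at which $\alpha_n\to0$ is unknown, so no single value of $\eta$ will do. We use all the values $4^{-s}$ together. For $g\in\mathcal G_n$, take $A=1/a$ in (5.10) to be the least integer with $1/A\le g\le A$. For $s\ge1$ put
$$D_s=\delta_{\hat g,4^{-s}}(Y),\qquad r_s=(1+4^{-s})^2\rho_n(\hat g).$$
Define $v_1=D_1$ and
$$v_{s+1}=v_s+t_s(D_{s+1}-v_s),\qquad t_s=\min\Big\{1,\frac{r_s-r_{s+1}}{|D_{s+1}-v_s|^2}\Big\}.$$
Then $|v_{s+1}-v_s|^2\le r_s-r_{s+1}\le3\cdot4^{-s}\rho_n(\hat g)$. So $v_s$ has a limit $v_\infty$, and
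$$|v_\infty-v_s|\le2^{2-s}\rho_n(\hat g)^{1/2}. \tag{5.13}$$
Let $\tilde m_n$ be the projection of $v_\infty$ onto the ball with center $\check m$ and squared radius $5k\rho_n$.

*The risk.* Fix $s$. Let $X$ be the sum of the positive parts in (5.10), over $\eta=4^{-1},\dots,4^{-s}$ and over all $g\in\mathcal G_n$ with $\|g-f\|\le\alpha_n$. Only finitely many triples $(a,A,\eta)$ occur as $n\to\infty$. So (5.10) applies to every term for large $n$, and
$$EX\le Ck^{4k}(1+\beta_n)=o(\rho_n).$$
On $\mathcal A$ we have $|D_i-m|^2\le r_i+X$ for $i\le s$. By induction, the same bound holds for $v_i$. Indeed, for $i<s$,
$$\begin{aligned}|v_{i+1}-m|^2&=(1-t_i)|v_i-m|^2+t_i|D_{i+1}-m|^2-t_i(1-t_i)|D_{i+1}-v_i|^2\\&\le r_{i+1}+X+(1-t_i)\big(r_i-r_{i+1}-t_i|D_{i+1}-v_i|^2\big),\end{aligned}$$
and the last product is zero by the choice of $t_i$.

On $\mathcal A$ the ball contains $m$, so the projection does not increase the loss. With (5.13), this gives
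$$|\tilde m_n-m|\le(1+4^{-s}+2^{2-s})\rho_n(\hat g)^{1/2}+X^{1/2}\qquad\text{on }\mathcal A.$$
Off $\mathcal A$ the loss is at most $18k\rho_n+2X_0$, which contributes $o(\rho_n)$ to the risk by (5.12). Since $\rho_n(f)\asymp\rho_n$, the upper limit of the ratio is at most $(1+4^{-s}+2^{2-s})^2$. Now let $s\to\infty$.

When $\Delta=0$ the ratio is at least $1$ by definition. All the bounds are uniform over compact subsets of $\mathcal C$. □

**PROOF OF THEOREM 2.** Let $a\le f\le A$ on $\mathcal F$. Take $\zeta$ from Proposition 1 with $\eta/2$ in place of $\eta$, and reduce it so that $\zeta\le\eta a/4$. Choose $f_1,\dots,f_K\in\mathcal F$ forming a $\zeta/4$-net. Choose $l$ so that $\|f_{[l]}-f\|\le\zeta/4$ on $\mathcal F$.

Let $\bar\delta_k$ be the estimator of Proposition 1 for $G=T_n(f_k)$ and the family $\{\delta_{j,g_k}\}_j$, where $g_k=(1+\eta/2)f_k$. If $\|f-f_k\|\le\zeta$, then $f\le g_k\le(1+\eta)f$. Therefore
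$$X=\sum_{k:\ \|f-f_k\|\le\zeta}\big(|\bar\delta_k(Y)-m|^2-(1+\eta)r^*\big)_+ \tag{5.14}$$
has expectation bounded by a constant. It remains to select such a $k$ from the data. Below, constants depend only on $\mathcal F$ and $\eta$, and $c\le1$.

Put $\alpha^2=\zeta/2$, $D_k=\bar\delta_k(Y+\alpha W)$ and $D_k'=\bar\delta_k(Y+\alpha W')$. With $\Sigma=T_n(f)$, the vector $V=\varepsilon-\Sigma W/\alpha$ is independent of $Y+\alpha W$. Also
$$\langle\varepsilon,D_k-m\rangle=\langle V,D_k-m\rangle+\alpha^{-1}\langle\Sigma W,D_k'-m\rangle+\alpha^{-1}\langle\Sigma W,D_k-D_k'\rangle .$$
The first term is centered normal given $Y+\alpha W$, and the second is centered normal given $Y+\alpha W'$. With probability $1-O(1/n)$, these terms are within $n^{1/4}$ conditional standard deviations of zero for all $k$, and also $|W|\le2\sqrt n$ and $|\varepsilon|^2\le2An$. In that case,
$$2|\langle\varepsilon,D_k-m\rangle|\le C_1n^{1/4}|D_k-m|+C_1n^{1/2}|D_k-D_k'|\qquad\text{for all }k.$$
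Let the pilot $\check m$ be the $D_k$ which minimizes
$$S_k=|Y-D_k|^2+C_1n^{1/2}|D_k-D_k'|.$$
The preceding bound gives $S_k-|\varepsilon|^2\ge\frac12|D_k-m|^2-\frac12C_1^2n^{1/2}$ for every $k$.

Now take $k$ with $\|f-f_k\|\le\zeta/4$. Then $\|\Sigma+\alpha^2I-T_n(f_k)\|\le\zeta$. By (5.2) and $r^*\le cn$, both $|D_k-m|^2$ and $|D_k'-m|^2$ are at most $3cn$, except with probability $O(1/(cn))$. For this $k$ we then have $S_k-|\varepsilon|^2\le C_2c^{1/2}n$. Hence
$$|\check m-m|^2\le2C_2c^{1/2}n+C_1^2n^{1/2}.$$

Form $\hat f$ by using $c_j(Y-\check m)$ for $\gamma(\pm j)$ in $f_{[l]}$. Fix $c$ small enough. By (5.11), for $n$ beyond a constant, $\|\hat f-f_{[l]}\|\le\zeta/8$ except with probability $O(1/n)$. Let $\hat k$ minimize $\|\hat f-f_k\|$. On the intersection $\mathcal A$ of the events above, $\|\hat f-f\|\le3\zeta/8$ and $\|\hat f-f_{\hat k}\|\le5\zeta/8$. So $\hat k$ occurs in the sum (5.14).

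Let $\tilde m$ be the projection of $\bar\delta_{\hat k}(Y)$ onto the ball with center $Y$ and squared radius $4An$. On $\mathcal A$ this ball contains $m$, so the loss is at most $(1+\eta)r^*+X$. In all cases the loss is at most $12An+2(|\varepsilon|^2-2An)_+$, and the last term has bounded expectation. Since $\Pr(\mathcal A^c)=O(1/n)$, (3.2) follows. For bounded $n$, the second bound on the loss is enough by itself. □

**PROOF OF THEOREM 3.** Let there be $N$ blocks. Let $U:\mathbb R^n\to\mathbb R^N$ return the block sums, each divided by the square root of the block length. Then $UU^T=I$ and $U^TU=\Pi$. Let $\rho_n'(\sigma^2)$ be the minimax risk over the star-shaped class $U\Theta_n$, under Gaussian white noise with variance $\sigma^2$.

We first show that $\rho_n'(\sigma^2)/\rho_n(\sigma^2)\to1$. For any $\hat\theta\in\mathbb R^N$,
$$|U^T\hat\theta-m|^2=|\hat\theta-Um|^2+|m-\Pi m|^2, \tag{5.15}$$
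so $\rho_n(\sigma^2)\le\rho_n'(\sigma^2)+o(\rho_n)$. Conversely, from $Z\sim N(Um,\sigma^2I)$ form $U^TZ+\sigma(I-\Pi)W$. This equals $m$, plus Gaussian white noise with variance $\sigma^2$, plus the perturbation $\Pi m-m$. Apply $\delta_{\sigma^2,\eta}$ and then $U$. By (5.10), $\rho_n'(\sigma^2)\le(1+\eta)^2\rho_n(\sigma^2)+o(\rho_n)$ for every $\eta\in(0,1]$.

Under (A.3),
$$\varepsilon_j=\Big(\sum_i\psi_i\Big)e_j+\tilde\varepsilon_{j-1}-\tilde\varepsilon_j,\qquad\tilde\varepsilon_j=\sum_{i\ge0}\Big(\sum_{k>i}\psi_k\Big)e_{j-i},$$
and $\tilde\varepsilon_j$ has finite variance. The last two terms telescope within each block. By Rio (2009), a standardized sum of $b$ iid variables with finite fourth moment can be coupled to a standard normal variable with mean square difference $O(1/b)$. Do this independently for each block of the $e_j$. Then
$$UY=Um+\sigma Z_0+\Delta,\qquad Z_0\sim N(0,I),\qquad E|\Delta|^2=O(N/b_n)=O(n/b_n^2).$$
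By (A.4), $\rho_n'\to\infty$, $\rho_n'=o(N)$ and $n/b_n^2=o(\rho_n')$. The proof of Theorem 1 applies equally in dimension $N$, with $\beta_n=n/b_n^2$. Combining it with (5.15) gives the result. □

**PROOF OF THEOREM 4.** For $k\ge1$, choose a nonzero even continuous function $0\le\phi_k\le1$, supported in $\{2^{-k}<|\lambda|<2^{1-k}\}$, with $\int\phi_k(1-\phi_k)<10^{-5}\int\phi_k$. By Parseval's identity, $n^{-1}\operatorname{tr}T_n(\phi_k)^2\to(2\pi)^{-1}\int\phi_k^2$. So we can let $k=k(n)\to\infty$ so slowly that, with $T=T_n(\phi_k)$ and $N=\operatorname{tr}T$,
$$N\to\infty,\qquad N=o(n),\qquad\operatorname{tr}(T-T^2)\le10^{-5}N\quad\text{for large }n.$$
Note that $0\preceq T\preceq I$. Define the convex class
$$\Theta_n=\{m:\ |m|^2\le101N,\ \ |m-Tm|^2\le N/100\}.$$
At least $N/2$ eigenvalues of $T$ are at least $0.9$. In the corresponding eigenvectors, $\Theta_n$ contains the cube $[-1,1]^{\lfloor N/2\rfloor}$. Hence $\rho_n\to\infty$.

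For a sequence $z$ of zeros and ones, put $f_z=1+100\sum_iz_i\phi_i$. This is continuous except at $0$. Suppose that $z_k=0$, and let $z'$ differ from $z$ only at $k$. Then $T_n(f_z)\preceq I+100(I-T)$ and $T_n(f_{z'})\preceq101I$. The estimators $TY$ and $TY/2$ show, respectively, that
$$\rho_n(f_z)\le1.02N,\qquad\rho_n(f_{z'})\le\tfrac14\big\{(\sqrt{101}+0.1)^2+101\big\}N\le51.1N. \tag{5.16}$$
In particular, (A.2) holds.

Let $m\sim N(0,100T)$. Then $E|m|^2=100N$ and $E|m-Tm|^2\le10^{-3}N$, and both quadratic forms have variance $O(N)$. So $E(|m|^2;\,m\in\Theta_n)\ge98N$ for large $n$. With this random $m$ and errors of spectrum $f_z$, the data have the same law as with $m=0$ and errors of spectrum $f_{z'}$. By Minkowski's inequality,
$$(98N)^{1/2}\le\sup_{m\in\Theta_n}R(\tilde m_n;m,f_z)^{1/2}+R(\tilde m_n;0,f_{z'})^{1/2}.$$
Now $\sqrt{1.4}\,(\sqrt{1.02}+\sqrt{51.1})<\sqrt{98}$. By (5.16), the ratio in (3.1) is therefore at least $1.4$ for $f_z$ or for $f_{z'}$.

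Let the coordinates of $z$ be independent fair coin tosses. The ratio is a Borel function of $z$, since the maximal risk is lower semicontinuous, and the minimax risk continuous, in the matrix $T_n(f_z)$. For each large $n$, the ratio is at least $1.4$ with probability at least $1/2$. With probability at least $1/2$ this happens for infinitely many $n$, which proves the first assertion. The second follows from the same two-point calculation with $T=I$, $N=n$ and the spectra $1$ and $101$. □

## References

ALTMAN, N. S. (1990). Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.* **85** 749–759.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

CARON, E., DEDECKER, J. and MICHEL, B. (2021). Gaussian linear model selection in a dependent context. *Electron. J. Statist.* **15** 4823–4867.

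CHU, C.-K. and MARRON, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19** 1906–1918.

DE BRABANTER, K., DE BRABANTER, J., SUYKENS, J. A. K. and DE MOOR, B. (2011). Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.* **12** 1955–1976.

DHARAMSHI, A., NEUFELD, A., GAO, L. L., BIEN, J. and WITTEN, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

HALL, P., LAHIRI, S. N. and POLZEHL, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23** 1921–1936.

HART, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. Ser. B* **53** 173–187.

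JOHNSTONE, I. M. and SILVERMAN, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59** 319–351.

KONEV, V. and PERGAMENSHCHIKOV, S. (2012). Efficient robust nonparametric estimation in a semimartingale regression model. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1217–1244.

KRIVOBOKOVA, T., SERRA, P., ROSALES, F. and KLOCKMANN, K. (2018). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

MERHAV, N., KAPLAN, G., LAPIDOTH, A. and SHAMAI, S. (1994). On information rates for mismatched decoders. *IEEE Trans. Inform. Theory* **40** 1953–1967.

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

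PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

PRASADAN, A. and NEYKOV, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

RIO, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* **45** 802–817.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

YANG, Y. (2000). Combining different procedures for adaptive regression. *J. Multivariate Anal.* **74** 135–161.
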